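# A Short Proof of Sontag-type Stabilization for Time-Delay Systems, and a Limit of the Sliding Mode Combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the results of Ren, Jungers and Dimarogonas on stabilization and safety of nonlinear time-delay systems. We give a short, self-contained proof of their stabilization theorem: given their control Lyapunov-Razumikhin function or control Lyapunov-Krasovskii functional, and the small control property, Sontag's feedback is continuous and globally asymptotically stabilizing. One maximization over a time interval replaces the nonlinear Halanay inequality and produces an explicit decay bound. For their sliding mode controller, we prove safety and finite-time decay of the sliding variable under transversality and boundary conditions. The further claim that this controller stabilizes the state is false, as a planar example shows. All estimates hold on the interval of existence of a solution; a second example shows that global existence does not follow from the hypotheses of the stabilization theorem.

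## 1. Introduction

A safety-critical system has to approach its operating point without leaving a prescribed set. Control Lyapunov functions address the first requirement and give a feedback in closed form [2], while control barrier functions address the second [3]. Meeting both at once needs more than one certificate for each [4, 5]. Explicit designs for compatible pairs in the delay-free, single-input case can be found in [6].

With delays, one works either with a function of the current state, following Razumikhin, or with a functional of the history, following Krasovskii [7]. Control Lyapunov-Razumikhin functions were studied in [8]. Sontag's formula was applied to Krasovskii functionals in [9], and to Razumikhin functions with linear gains in [10]. Ren, Jungers and Dimarogonas [1] allow nonlinear gains and state two principal results. One is the closed-form stabilization theorem [1, Theorem 3], with its Krasovskii version [1, Theorem 5]. The other is a sliding mode theorem for both objectives [1, Theorem 8]. We take the former as the main theorem and also settle the latter.

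Our first contribution is a short proof of the stabilization theorem, with the same hypotheses and controller. The difficulty is to obtain uniform decay from
$$\dot v(t)\le-\gamma(v(t))+\eta\Big(\max_{[t-\Delta,t]}v\Big),\qquad \gamma,\ \eta,\ \gamma-\eta\in\mathcal K .$$
For linear gains this is Halanay's inequality [11]; see [15] for recent time-varying extensions. For nonlinear gains, [1] quotes a theorem of Pepe [12], restated in [13, Theorem 18]. Alternatively, one can construct an auxiliary gain and apply Razumikhin's theorem, whose classical proof lowers a bound step by step [7], or one can construct a Krasovskii functional [14]. We instead maximize $v(\tau)+\Delta\eta(v(\tau))+c\tau$ over $\tau$. If $v\ge0$, and $v\le r$ on the initial interval, this gives
$$(\gamma-\eta)(v(t))\le \frac{2(r+\Delta\eta(r))}{t}.$$
No stability theorem, iteration or comparison equation is needed.

Our second contribution concerns the sliding mode theorem. Its proof in [1] infers stabilization from convergence of the sliding variable. We prove this convergence, together with safety, in a few lines. The theorem cannot be proved with stabilization understood as in [1, Definition 1]: we exhibit a system that satisfies its hypotheses, yet for which no controller achieves both objectives.

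Section 2 fixes the setting. Sections 3 and 4 prove the two versions of the stabilization theorem. Section 5 treats the sliding mode controller, Section 6 gives the counterexample, and Section 7 concludes.

## 2. Problem Formulation

Fix $\Delta>0$. Let $|\cdot|$ be the Euclidean norm, and let $\mathcal X$ be the space of continuous maps $[-\Delta,0]\to\mathbb R^n$ with the supremum norm $\|\cdot\|$. For a scalar or vector function $x$, write $x_t(\theta):=x(t+\theta)$ for $\theta\in[-\Delta,0]$.

The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\mathcal K_\infty$ consists of its unbounded members. We write $\beta\in\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal K$ for each $t$, and $\beta(r,\cdot)$ is nonincreasing with limit $0$ for each $r$.

The system is
$$\dot x(t)=f(x_t)+g(x_t)u,\qquad x_0=\xi\in\mathcal X,\tag{1}$$
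where $f:\mathcal X\to\mathbb R^n$ and $g:\mathcal X\to\mathbb R^{n\times m}$ are locally Lipschitz and $f(0)=0$. Like the explicit controllers in [1], our feedback laws take values in $\mathbb R^m$.

**Definition 1.** The closed-loop system is *globally asymptotically stable (GAS)* if there is $\beta\in\mathcal{KL}$ such that every solution $x:[-\Delta,T)\to\mathbb R^n$, $0<T\le\infty$, satisfies $|x(t)|\le\beta(\|\xi\|,t)$ on $[0,T)$. It is *semi-GAS* if this holds for all $\xi$ with values in a given initial set $\mathbb X_0\ni0$.

**Remark 1.** In [1], closed-loop solutions are tacitly taken to exist for all time, and in that case Definition 1 is the notion used there. Under a continuous feedback, solutions exist locally [7, Chapter 2] and are $C^1$ on $(0,T)$. We do not need uniqueness.

If the closed-loop right-hand side is also bounded on bounded sets, GAS implies global existence. Indeed, a bounded solution is then Lipschitz on $[0,T)$, so it has a limit at a finite $T$ and can be continued. Without such a condition global existence can fail; see Appendix A.

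## 3. Razumikhin-type Control Functions

We first recall the hypotheses of [1, Theorem 3]. For $V\in C^1(\mathbb R^n,\mathbb R)$, put $L_fV(\phi):=\nabla V(\phi(0))f(\phi)$ and $L_gV(\phi):=\nabla V(\phi(0))g(\phi)$, where gradients are row vectors. Given $\gamma,\eta\in\mathcal K$, define the continuous functionals
$$a(\phi):=L_fV(\phi)+\gamma(V(\phi(0)))-\eta(\|V\circ\phi\|),\qquad b(\phi):=L_gV(\phi).$$

**Definition 2** ([1, Definitions 3 and 4]). The function $V$ is a *control Lyapunov-Razumikhin function (CLRF-II)* if

1. $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ for some $\alpha_1,\alpha_2\in\mathcal K_\infty$;
2. $\mu:=\gamma-\eta\in\mathcal K$, and every nonzero $\phi\in\mathcal X$ admits $w\in\mathbb R^m$ with
$$a(\phi)+b(\phi)w<0.\tag{2}$$

The *small control property (SCP)* holds if, for each $\varepsilon>0$, one can take $|w|<\varepsilon$ in (2) for all sufficiently small nonzero $\phi$.

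For $\lambda>0$, Sontag's feedback is
$$u:=-\frac{a+\sqrt{a^2+\lambda|b|^4}}{|b|^2}\,b^\top\quad\text{if }b\ne0,\qquad u:=0\quad\text{if }b=0.\tag{3}$$
Since $V$ attains its minimum $0$ at the origin, $a(0)=0$ and $b(0)=0$. In particular $u(0)=0$, so (3) is exactly the controller of [1].

**Theorem 1** ([1, Theorem 3]). *If (1) has a CLRF-II with the SCP, then the feedback (3) is continuous on $\mathcal X$ and the closed-loop system is GAS. More precisely, with $r:=\alpha_2(\|\xi\|)$, every solution satisfies*
$$\mu(V(x(t)))\le\min\Big\{\mu(r),\ \frac{2(r+\Delta\eta(r))}{t}\Big\},\qquad 0\le t<T,\tag{4}$$
*where the second entry is read as $+\infty$ at $t=0$.*

**Proof.** ***Part 1:** continuity.* Any $w$ with $a+bw\le0$ satisfies $a+|a|\le2|b||w|$. Since $\sqrt{a^2+\lambda|b|^4}\le|a|+\sqrt\lambda|b|^2$, it follows that
$$|u|\le2|w|+\sqrt\lambda\,|b|.\tag{5}$$
Continuity at $\phi_0$ is clear if $b(\phi_0)\ne0$, so let $b(\phi_0)=0$. If $\phi_0\ne0$, then $a(\phi_0)<0$ by (2), and $w=0$ is admissible near $\phi_0$. If $\phi_0=0$, the SCP supplies arbitrarily small $w$ near $\phi_0$. In both cases (5) gives $u(\phi)\to0=u(\phi_0)$ as $\phi\to\phi_0$.

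***Part 2:** decay.* We have $a+bu\le0$ everywhere: it equals $-\sqrt{a^2+\lambda|b|^4}$ if $b\ne0$, and it equals $a\le0$ if $b=0$. For $v(s):=V(x(s))$, this inequality reads
$$\mu(v(s))\le-\dot v(s)+\big[\eta(\|v_s\|)-\eta(v(s))\big],\qquad 0<s<T.\tag{6}$$
Put $p(z):=z+\Delta\eta(z)$. We claim that, for $0<t<T$ and $c\ge0$,
$$p(v(t))+ct>p(r)\quad\Longrightarrow\quad\mu(v(t))\le2c.\tag{7}$$

Let $s$ maximize $\tau\mapsto p(v(\tau))+c\tau$ on $[-\Delta,t]$. This function is at most $p(r)$ on $[-\Delta,0]$, so $s>0$. Comparison with $\tau=t$ gives $v(s)\ge v(t)$. Comparison with $\tau\le s$ gives
$$\big[v(\tau)-v(s)\big]+\Delta\big[\eta(v(\tau))-\eta(v(s))\big]\le c(s-\tau).$$
The two summands have the same sign and the right-hand side is nonnegative. Hence *each* summand is at most $c(s-\tau)$.

- For the first, dividing by $s-\tau$ and letting $\tau\uparrow s$ gives $-\dot v(s)\le c$.
- For the second, maximizing over $\tau\in[s-\Delta,s]$ gives $\eta(\|v_s\|)-\eta(v(s))\le c$.

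By (6), $\mu(v(t))\le\mu(v(s))\le2c$, which proves (7).

Taking $c=0$ in (7) rules out $v(t)>r$. If $v(t)>0$, taking $c=p(r)/t$ gives $\mu(v(t))\le2p(r)/t$. This proves (4).

Finally, the right-hand side $\sigma(r,t)$ of (4) is of class $\mathcal{KL}$ and lies in the range of $\mu$. Hence Definition 1 holds with $\beta(\rho,t):=\alpha_1^{-1}\big(\mu^{-1}(\sigma(\alpha_2(\rho),t))\big)$. $\blacksquare$

**Remark 2.** Part 1 is Sontag's small control estimate [2], used here at every zero of $b$. In Part 2, adding a linear term and testing at a maximum is the familiar device behind the mean value theorem and maximum principles. Exponential weights play a similar role for Halanay's linear inequality. The additional idea is to include $\Delta\eta(v)$ in the maximized function, so that one maximum controls both terms on the right of (6). Part 2 thus proves the nonlinear Halanay criterion of [12, 13] rather than using it. We are not aware of an earlier occurrence of (4). For linear gains, Halanay's exponential rate is better for large $t$.

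## 4. Krasovskii-type Control Functionals

Of the regularity required in [1, Definitions 7 and 8], we need only the following. The functional has the form $V(\phi)=V_1(\phi(0))+V_2(\phi)$, where $V_1\ge0$ is $C^1$, $V_1(0)=0$, and $V_2$ is continuous. Moreover, there is a continuous functional $D^+V_2$ such that, for every continuous $x$, the upper right Dini derivative of $t\mapsto V_2(x_t)$ is $D^+V_2(x_t)$. A continuous function with a continuous Dini derivative is $C^1$, so this is an ordinary derivative.

Given $\gamma\in\mathcal K$, we now set
$$a(\phi):=L_fV_1(\phi)+D^+V_2(\phi)+\gamma(V(\phi)),\qquad b(\phi):=L_gV_1(\phi).$$

**Definition 3** ([1, Definitions 9 and 10]). Such a $V$ is a *control Lyapunov-Krasovskii functional (CLKF)* if $\alpha_1(|\phi(0)|)\le V(\phi)\le\alpha_2(\|\phi\|)$ for some $\alpha_1,\alpha_2\in\mathcal K_\infty$, and (2) is solvable for every nonzero $\phi$. The SCP is defined as before.

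**Theorem 2** ([1, Theorem 5]). *If (1) has a CLKF with the SCP, then the feedback (3) is continuous on $\mathcal X$ and the closed-loop system is GAS.*

**Proof.** Taking $x\equiv0$ shows that $D^+V_2(0)=0$, so again $a(0)=0$ and $b(0)=0$. Part 1 above and the inequality $a+bu\le0$ therefore hold unchanged. Thus $v(t):=V(x_t)$ satisfies $\dot v\le-\gamma(v)$ and is nonincreasing. With $r:=\alpha_2(\|\xi\|)$,
$$t\,\gamma(v(t))\le\int_0^t\gamma(v(s))\,ds\le v(0)\le r.$$
Hence $\gamma(\alpha_1(|x(t)|))\le\min\{\gamma(r),r/t\}$, which gives $\beta$ as before. $\blacksquare$

## 5. Sliding Mode Combination

### 5.1. Sliding Surface Functional

Let the safe set be $\{h\ge0\}$, with boundary $\{h=0\}$, where $h:\mathcal X\to\mathbb R$ is continuous. A function on $\mathbb R^n$ is regarded as a functional by evaluating it at $\phi(0)$, so both approaches are covered.

In [1], a Lyapunov certificate $V$ and a barrier certificate $B$ are merged into $U:=\Upsilon(V,B)$, with $\Upsilon$ of class $C^1$. We use only that $U$ is continuous and that, wherever $x$ is $C^1$,
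$$\frac{d}{dt}U(x_t)=H(x_t)\dot x(t)+L(x_t)$$
with continuous $H$ and $L$. Put $G:=Hg$.

The boundary condition is
$$h(\phi)=0\quad\Longrightarrow\quad |U(\phi)|\ge|U(\xi)|\ \text{ and }\ U(\phi)\ne0.\tag{8}$$
In the Razumikhin case, conditions (51) and (52) of [1] say that $|U|\ge\|U\circ\xi\|$ on the boundary of the safe set and that $U$ has no zero there. They therefore imply (8). In the Krasovskii case they need interpretation, because (51) evaluates $U$ at points of $\mathbb R^n$. We read them as (8), with the boundary defined in [1, (35)].

### 5.2. Feedback Control

For $K>0$, the controller is
$$u:=-\frac{Hf+L+K\operatorname{sgn}U}{|G|^2}\,G^\top.\tag{9}$$
In [1], the term $Hf$ appears as $HJ_3H^\top$, where $J_3=(fGg^\top+gG^\top f^\top)/(2|G|^2)$. The two expressions agree because $Hg=G$, so no projection operator is needed.

Since (9) is discontinuous, we call a locally absolutely continuous trajectory a solution if it satisfies the closed-loop equation for almost every $t>0$ with $U(x_t)\ne0$. This includes Carathéodory, Filippov and equivalent-control solutions. The next proof is the classical reaching argument of sliding mode control [16].

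**Theorem 3.** *Suppose that $G\ne0$ wherever $U\ne0$, that $h(\xi)>0$, and that (8) holds. Then every solution under (9) satisfies, as long as it exists,*
$$h(x_t)>0,\qquad |U(x_t)|\le\max\{|U(\xi)|-Kt,\,0\}.$$

**Proof.** Let $y(t):=|U(x_t)|$. Where $y>0$, the feedback is continuous, so $x$ is $C^1$ and (9) gives $\dot y=-K$. If $y(t)>0$, then $y$ grows backwards in time from $t$, stays positive on $[0,t]$, and satisfies $y(t)=y(0)-Kt$. This proves the bound.

In particular, at each $t>0$ either $y(t)=0$ or $y(t)<y(0)$. By (8), both alternatives exclude $h(x_t)=0$. Continuity gives $h(x_t)>0$. $\blacksquare$

## 6. A Counterexample to State Stabilization

Theorem 3 says nothing about the motion inside $\{U=0\}$, and that motion can be unstable. This is the classical obstruction of unstable zero dynamics. We check that the hypotheses in [1] do not exclude it.

**Proposition 4.** *There are a system, a safe set and an initial set $\mathbb X_0$ satisfying the hypotheses of [1, Theorem 8] such that the origin is unstable under (9). Moreover, from some initial states in $\mathbb X_0$, every input that keeps the state safe for all time makes it unbounded.*

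**Proof.** Consider
$$\dot x_1=u,\qquad \dot x_2=x_1+x_2,\qquad u\in\mathbb R,$$
which has the form (1) for every $\Delta>0$. Let
$$V=x_1^2+3x_1x_2+3x_2^2,\qquad B=h=1+x_1,\qquad U=(1+V)(B-1)=(1+V)x_1 .$$
Take $\mathbb X_0:=\{|U|<1\}$. This is a neighborhood of the $x_2$-axis contained in $\{h>0\}$. The hypotheses hold for the following reasons.

- $V$ is positive definite, $b=2x_1+3x_2$, and $L_fV+V=b^2$. With $\gamma(s)=s$, $\eta(s)=s/2$ and $w=-b$, we get $a+bw=-\|V\circ\phi\|/2<0$ for $\phi\ne0$. So $V$ is a CLRF-II with the SCP.
- Since $L_gB=1$, we have $\sup_u(L_fB+L_gB\,u)=+\infty$. So $B$ is a barrier function in the sense of [1, Definition 6], which asks for a finite lower bound on this supremum.
- $G=\partial U/\partial x_1=1+3(x_1+x_2)^2$ never vanishes, which is [1, Assumption 1].
- On the boundary $x_1=-1$ we have $|U|\ge1$, and $U$ vanishes only on $x_1=0$. So conditions (51) and (52) of [1] hold for every $\xi$ with values in $\mathbb X_0$.

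On $x_1=0$ we have $U=Hf=L=0$, so (9) gives $u=0$. Thus $x(t)=(0,\delta e^t)$ is a closed-loop solution from $\xi\equiv(0,\delta)$ for every $\delta>0$. The origin is therefore unstable, and the system is not semi-GAS.

Finally, any input that keeps $x_1\ge-1$ gives $\dot x_2\ge x_2-1$. Hence $x_2(t)\ge1+(\delta-1)e^t$, which is unbounded when $\delta>1$. $\blacksquare$

## 7. Conclusion

The stabilization theorem of [1] follows from the algebraic bound (5) and one maximization in time, which also gives an explicit $\mathcal{KL}$ estimate. In the Krasovskii version, an integration takes the place of the maximization. Under transversality and (8), the sliding mode controller keeps solutions safe and drives the sliding variable to zero while they exist. Stabilizing the state with it requires a further hypothesis on the motion within the sliding surface.

## Appendix A. Continuation of Solutions

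This appendix is not used in the proofs above. It justifies the convention in Definition 1.

**Proposition 5.** *The hypotheses of Theorem 1 do not imply global existence under (3), even if $f$ and $g$ are Lipschitz on bounded sets.*

**Proof.** Let $n=2$, $m=1$, $\Delta=\lambda=1$ and $k=400$, and let $J$ be the rotation by $\pi/2$. With $z:=\phi(0)$, define
$$d(\phi):=\min_{\theta\in[-1,0]}\big(|\theta|+|z^\top\phi(\theta)|\big),\qquad f(\phi):=(|z|^2-1)z,\qquad g(\phi):=d(\phi)z-kJz.$$
These maps are Lipschitz on bounded sets, and $0<d\le|z|^2$ when $z\ne0$. For $V=|x|^2$, $\gamma(s)=2s$ and $\eta(s)=s$, we have
$$a=2|z|^4-\|\phi\|^2,\qquad b=2d|z|^2.$$
For nonzero $\phi$, we get $a<0$ whenever $b=0$ or $\|\phi\|^2<1/2$. So $V$ is a CLRF-II with the SCP.

Suppose that a solution from $\xi\equiv(1,0)$ exists beyond $t=1/60$. By Theorem 1, $v:=|x|^2\le1$. Hence $|a|\le1$, $0\le b\le2$, and
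$$\dot v=-2v+\|v_t\|-\sqrt{a^2+b^4}\ge-6.$$
On $(0,1/60]$ it follows that $v\ge0.9$, $a\ge1/2$ and $-u\ge2a/b\ge1/(2d)$. The polar angle $\vartheta$ of $x$ therefore satisfies
$$\dot\vartheta=-ku\ge \frac{k}{2d(x_t)}\ge \frac k2$$
on this interval.

Assume that $\dot\vartheta\ge\omega\ge k/2$ on $(t_0,1/60]$. For $t_0+\pi/(2\omega)<t\le1/60$, the state was orthogonal to $x(t)$ at most $\pi/(2\omega)$ time units before $t$. Thus $d(x_t)\le\pi/(2\omega)$, and $\dot\vartheta(t)\ge k\omega/\pi\ge2\omega$.

Start from $t_0=0$ and $\omega=k/2$, and repeat this doubling. The waiting times sum to $2\pi/k<1/60$. So $\dot\vartheta(1/60)$ exceeds every finite bound, a contradiction. $\blacksquare$
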